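# Beyond Edgeworth: The Exact Minimum Sample Size for Reliable A/B Testing with Given Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test is reliable when each of its two tail errors is within $\epsilon$ of $\alpha/2$. Gong et al. use the variance, skewness and kurtosis of a metric to compute the sample size at which Welch's test becomes reliable. They suggest taking these cumulants from past experiments. We determine how far any test with Welch's local power can reduce this sample size, including the exact constant as $\epsilon\to0$.

For a metric with known variance, skewness $\gamma$ and kurtosis $\tau$ in both groups, allocation ratio $k$ and level $\alpha\le0.1$, the answer is

$$N_{\min}\sim\frac{\phi(z_{\alpha/2})^4}{16\alpha^2}\cdot\frac{k^2-k+1}{k}\cdot\frac{\tau-1-\gamma^2}{\epsilon}.$$

At fixed kurtosis, skewness therefore lowers the requirement. We also determine how accurate the supplied cumulants must be. At the 5% level, exact cumulants reduce the sample size by a factor of 135 relative to rough ones, and the variance alone gives a factor of 128. These results follow from a general theorem that identifies the minimax tail error, for any even number of supplied moments, with an extremal problem for polynomials.

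## 1 Introduction

An online experiment ends in a directional decision, so false launches and false rollbacks must be controlled separately. Gong et al. [1] show that skewed data and unequal allocation push the two tail errors of Welch's test in opposite directions. Keeping both within $\epsilon$ of $\alpha/2$ takes about $(a_1/\epsilon)^2$ observations, where $a_1$ is an explicit skewness coefficient. For smaller samples they propose an Edgeworth correction. They name two sources for the cumulants in their thresholds: the current sample and the history of the platform.

This raises two questions. Given the same cumulants, how small can the sample be if any test is allowed? And how much are historical cumulants worth?

The obstacle is a rare large value. Bounded kurtosis permits an observation that moves the mean difference by $b$ standard errors and appears in a fraction of order $1/N$ of all experiments. In the other experiments the data have a slightly shifted mean, and a test with Welch's power reacts to that shift. To remain calibrated, it must compensate when the large value does appear, by rejecting in the right tail with probability $\alpha/2+\phi(z_{\alpha/2})b$.

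Each precisely known moment lets the test add a further power of $b$ to this expression. However, a nonconstant polynomial cannot stay in $[0,1]$. We show that this constraint accounts for the entire minimax error.

The paper makes three contributions.

- We prove a lower bound on the tail error of every test with Welch's local power, and construct a randomized test that attains it, including the constant.
- We solve the resulting extremal problem for the variance, skewness and kurtosis. The data enter through the gap $\tau-1-\gamma^2$ in Pearson's inequality.
- We locate the accuracy at which historical cumulants improve the constant. The threshold is $N^{-1/2}$ for the third moment and $N^{-1}$ for the variance.

## 2 Related Works

### 2.1 Accuracy of Tests for a Mean

Boos and Hughes-Oliver [2] give sample size rules based on skewness, and [1] treats unequal allocation. Hall and Wang [3] find the exact convergence rate of Student's statistic. Fogarty [4] obtains higher-order accuracy for permutation tests by prepivoting.

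The closest earlier result is that of Hall and Jing [5]. They obtain the order of the uniform coverage error for a mean, and show that an empirical Edgeworth correction achieves it over smooth laws with four moments. They also indicate extensions to higher moments. Calonico, Cattaneo and Farrell [6] study minimax coverage rates among Wald-type intervals in nonparametric regression.

The exponents below are the ones this literature suggests, and we do not claim them as a contribution. To our knowledge, the exact minimax constant and its dependence on the supplied cumulants are new. We need no smoothness or Cramér condition.

### 2.2 Limits and Constructions for Reliable Testing

Rare large values underlie the impossibility theorem of Bahadur and Savage [7]. Müller [8] models the extreme observations, and the shift they induce in the rest, under Pareto-type tails. Derumigny, Girard and Guyonvarch [9] and Ramdas and Martinez-Taboada [10] construct valid, asymptotically efficient intervals under moment bounds. Validity bounds the error from one side, whereas reliability bounds it from both.

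We borrow several ideas. Hoeffding [11] showed that, under moment constraints, symmetric unbiased estimators of zero have a leave-one-out form. Zhu and Duchi [12] use leave-one-out multipliers to prove validity, and Orabona [13] uses them to obtain exact size for bounded data. Our multiplier solves Stein's equation [14]. The duality between moment matching and polynomial approximation is familiar from functional estimation [15, 16]. One of our extremal problems is solved by Bernstein's comparison inequality, with its classical Gauss–Lucas proof [17].

## 3 Preliminaries

### 3.1 Two-Sample Tests with Supplied Moments

We observe independent i.i.d. samples $X_1,\dots,X_{n_x}$ and $Y_1,\dots,Y_{n_y}$ with means $\mu_x,\mu_y$. Fix positive integers $u,v$, and let

$$n_x=un,\qquad n_y=vn,\qquad k=v/u,\qquad N=n_x+n_y.$$

Limits are taken as $n\to\infty$. Welch's statistic is denoted by $T$, and $\Phi,\phi$ are the standard normal distribution function and density. For a level $\alpha\in(0,1)$, put

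$$a=\alpha/2,\qquad z=\Phi^{-1}(1-a),\qquad s=\phi(z).$$

Fix an even integer $p=2r\ge4$. For each group $g\in\{x,y\}$, the analyst is supplied with nominal central moments

$$m_{g,0}=1,\quad m_{g,1}=0,\quad m_{g,2}=\sigma_g^2,\quad\dots,\quad m_{g,p}.$$

We assume that these are the moments of some law with more than $r$ support points. Equivalently, the Hankel matrix $(m_{g,i+j})_{0\le i,j\le r}$ is positive definite. Define

$$h_g=\frac{\det(m_{g,i+j})_{0\le i,j\le r}}{\det(m_{g,i+j})_{0\le i,j\le r-1}}>0.$$

By the Schur complement formula, $h_g$ is the least mean square of a monic polynomial of degree $r$ under the nominal moments. The case $p=4$ corresponds to the inputs of [1]. There $h_g=\sigma_g^4(\tau_g-1-\gamma_g^2)$, where $\gamma_g$ and $\tau_g$ are the nominal skewness and kurtosis.

Set

$$\sigma_D^2=\frac{\sigma_x^2}{n_x}+\frac{\sigma_y^2}{n_y},\qquad c_g=n_g\sigma_D,\qquad L_g=\frac{n_gh_g}{c_g^p}.$$

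The scale of the tail error will be

$$L=L_x+L_y=\Lambda N^{1-p/2},\qquad \Lambda=\Big(\frac{1+k}{k}\Big)^{p/2-1}\frac{k^{p-1}h_x+h_y}{(k\sigma_x^2+\sigma_y^2)^{p/2}}.$$

### 3.2 Error Metric and Problem Statement

The supplied moments may be inexact. Fix exponents $\infty\ge\beta_2\ge\dots\ge\beta_p>0$. Let $\mathcal P_N(t)$ consist of all pairs of laws with $\mu_y-\mu_x=t\sigma_D$ whose $j$th central moments are within $N^{-\beta_j}$ of the nominal values for $2\le j\le p$. The value $\beta_j=\infty$ means exact knowledge.

We exclude the boundary cases $\beta_j=(p-j)/2$ and put

$$\mathcal J=\{j:\ \beta_j>(p-j)/2\}.$$

Moments with orders in $\mathcal J$ are called *precise*, and the others *rough*. Note that $p\in\mathcal J$ always.

A test $\psi$ gives, for each $N$, data-dependent probabilities $\psi_L,\psi_R\ge0$ of rejecting to the left and right, with $\psi_L+\psi_R\le1$. It may use all the supplied information. Following Theorem 3 of [1], we measure its tail error by

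$$\mathcal E_N(\psi)=\sup_{\mathcal P_N(0)}\max\{|E\psi_L-a|,\ |E\psi_R-a|\}.$$

A test that ignores the data can have zero error, so a power requirement is necessary. We call $\psi$ *power preserving* if, for every $t>0$,

$$\liminf_N\inf_{\mathcal P_N(t)}E\psi_R\ge\Phi(t-z),\qquad \liminf_N\inf_{\mathcal P_N(-t)}E\psi_L\ge\Phi(t-z).\tag{1}$$

Welch's test satisfies (1) with equality, by Lyapunov's theorem. So does the corrected test of [1], because the sample kurtoses are uniformly bounded in probability and its correction terms vanish.

Finally, $N_{\min}(\epsilon;\psi)$ is the least sample size from which $\mathcal E_N(\psi)\le\epsilon$ always holds.

## 4 Methodology

### 4.1 The Smallest Achievable Tail Error

Let $K=K_{\mathcal J}$ be the least number for which some polynomial

$$R(b)=a+sb+\sum_{j\in\mathcal J}\rho_jb^j\tag{2}$$

satisfies, for every real $b$,

$$R(b)\ge0,\qquad R(b)\le1+Kb^p,\qquad R(b)+R(-b)\le1+2Kb^p.\tag{3}$$

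The last constraint reflects that a test cannot reject in both directions at once. The problem is feasible by Theorem 2(1), and the minimum is attained by compactness. Moreover $K>0$, since a bounded polynomial is constant.

**Theorem 1.** *Every power preserving test satisfies*

$$\liminf_{N\to\infty}\frac{\mathcal E_N(\psi)}{L}\ge\frac{K_{\mathcal J}}2.$$

The next theorem evaluates the constant.

**Theorem 2.**

*(1) If only the top moment is precise, then*

$$K_{\{p\}}=\frac{(p-1)^{p-1}}{p^p}\,s^p\{a^{1-p}+(1-a)^{1-p}\}.$$

*(2) If all moments are precise, then*

$$\kappa/2\le K_{\{2,\dots,p\}}\le\kappa,\qquad\text{where }\ \kappa=\Big(\frac{s\sin(\pi/p)}{\sqrt\alpha}\Big)^p.$$

*(3) For $p=4$ and $\alpha\le0.1$, the three cases not covered by (1) are*

$$K_{\{2,3,4\}}=\frac{s^4}{8\alpha^2},\qquad K_{\{2,4\}}=\frac{s^4}{8\alpha^2(1-\alpha)},$$

$$K_{\{3,4\}}=s^4\Big[\frac1{64a^3}+\max_{y\in\mathbb R}\Big\{\frac{y}{8a^2}-y^3-(1-a)y^4\Big\}\Big].$$

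For $p=4$ and $\alpha=0.05$, the values are as follows.

| Error in the variance | Error in the third moment | $\mathcal J$ | $K/2$ | Gain |
|---|---|---|---|---|
| $\gg N^{-1}$ | $\gg N^{-1/2}$ | $\{4\}$ | 0.0394 | 1 |
| $\gg N^{-1}$ | $\ll N^{-1/2}$ | $\{3,4\}$ | 0.00881 | 4.5 |
| $\ll N^{-1}$ | $\gg N^{-1/2}$ | $\{2,4\}$ | 0.000307 | 128 |
| $\ll N^{-1}$ | $\ll N^{-1/2}$ | $\{2,3,4\}$ | 0.000292 | 135 |

Once the variance is precise, a precise third moment improves the constant only by the factor $1-\alpha$. The accuracy exponent of the fourth moment has no effect.

The first row is the benchmark for plug-in methods, including the correction of [1]. These methods use no nominal values, so they must work throughout a neighborhood of any given cumulants.

### 4.2 Minimum Sample Size over All Tests

**Theorem 3.** *As $\epsilon\to0$, every power preserving test satisfies*

$$N_{\min}(\epsilon;\psi)\ge(1+o(1))\Big(\frac{K_{\mathcal J}\Lambda}{2\epsilon}\Big)^{2/(p-2)},$$

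*and the test of Section 4.3 attains equality. In particular, with exact variances, skewnesses and kurtoses and $\alpha\le0.1$, the optimal sample size is asymptotic to*

$$\frac{\phi(z)^4}{16\alpha^2\epsilon}\cdot\frac{1+k}{k}\cdot\frac{k^3(\tau_x-1-\gamma_x^2)\sigma_x^4+(\tau_y-1-\gamma_y^2)\sigma_y^4}{(k\sigma_x^2+\sigma_y^2)^2}.$$

This formula differs from the threshold $(a_1/\epsilon)^2$ of [1] in two ways besides the exponent.

First, it decreases as the absolute skewness grows at fixed variance and kurtosis. A skewed law must spend $1+\gamma^2$ of its kurtosis on ordinary observations, which leaves less for rare large values.

Second, the contributions of the two groups add. A balanced design with identical cumulants makes $a_1$ vanish, but it does not remove this limit.

### 4.3 A Correction That Attains the Limit

First, split the data into $n$ blocks, each with $u$ control and $v$ treated observations. Put $\eta=1/\log n$ and

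$$\xi_i=\frac1{c_y}\sum_{\text{block }i}Y-\frac1{c_x}\sum_{\text{block }i}X,$$

$$W=\sum_i\xi_i=\frac{\bar Y-\bar X}{\sigma_D},\qquad V=\sum_i\xi_i^2,\qquad M=\#\{i:|\xi_i|>\eta^5\}.$$

Second, smooth the rejection rule. With $Z\sim N(0,1)$, let

$$H(w)=\eta a+(1-\eta)\,\Phi\Big(\frac{w-z\sqrt{1+\eta^2}}{\eta}\Big),\qquad f(w)=\int_0^1EH'\big(tw+\sqrt{1-t^2}\,Z\big)\,dt.$$

Third, take an extremal polynomial $R$ in (3). Set $\lambda=(1-\eta)/\sqrt{1+\eta^2}$ and

$$Q(b)=\sum_{j\in\mathcal J,\ j<p}\rho_j(\lambda b)^j,\qquad \chi^*(b)=\max\{R(\lambda b)-K(\lambda b)^p,\ 0\}.$$

Let $e_\pm$ be the value of $EQ(\pm\xi_1)$ computed from the nominal moments with $\mu_x=\mu_y$. Define

$$\Psi_\pm=a+\Big(\frac K2-\rho_p\Big)L+\sum_{i=1}^n\Big\{\pm\xi_if\big(\pm(W-\xi_i)\big)+Q(\pm\xi_i)-e_\pm\Big\}.$$

Finally, define $(\psi_L^*,\psi_R^*)$ by the following rule.

- If $M=0$ and $|V-1|\le\eta^4$, use $(\Psi_-,\Psi_+)$.
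- If $M=1$ and $\xi_i$ is the large value, use $(\chi^*(-\xi_i),\chi^*(\xi_i))$.
- Otherwise use Welch's decision.

These are valid probabilities for all large $n$, as shown in the appendix. For the finitely many other $n$, use Welch's test.

**Theorem 4.** *For each fixed $t$, the test $\psi^*$ makes the same decision as Welch's test with probability tending to one, uniformly over $\mathcal P_N(t)$. It is therefore power preserving. Moreover,*

$$\mathcal E_N(\psi^*)=\{K_{\mathcal J}/2+o(1)\}\,L.$$

## 5 Numerical Illustration

The table evaluates Theorem 3 at $p=4$ and $\alpha=0.05$ for the three settings of [1]. The Welch column is the first-order threshold reported there. No simulation is involved.

| Data | $\gamma$ | $\tau$ | $k$ | Welch | Optimal, rough cumulants | Optimal, exact cumulants |
|---|---|---|---|---|---|---|
| Lognormal | 6.18 | 113.9 | 5 | $0.87/\epsilon^2$ | $12/\epsilon$ | $0.091/\epsilon$ |
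| Publish count | 14.94 | 490.7 | 5 | $5.1/\epsilon^2$ | $44/\epsilon$ | $0.33/\epsilon$ |
| Live duration | 5.09 | 41.9 | 10 | $1.5/\epsilon^2$ | $5.4/\epsilon$ | $0.040/\epsilon$ |

These are leading terms as $\epsilon\to0$, and they should not be read as recommendations at $\epsilon=0.01$. The test $\psi^*$ is randomized and its tuning converges slowly. Its purpose is to show that the lower bound is sharp.

## 6 Conclusion

We have found the exact asymptotic limit on the sample size for reliable A/B testing with given cumulants. It is the product of an extremal polynomial constant and a factor determined by the allocation and Pearson's gap. Historical cumulants can improve the constant greatly, but most of the gain requires a very accurate variance.

We have not treated the boundary cases $\beta_j=(p-j)/2$. For $p\ge6$ with all moments precise, (3) characterizes the constant exactly, but our explicit formula determines it only within a factor of two. A sharp result for fixed $\epsilon$ and growing kurtosis also remains open.

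## Appendix A: Proofs

Throughout, $c_g\asymp N^{1/2}$ and $L\asymp N^{1-p/2}$, and $L_g/L$ does not depend on $N$. Call $\chi:\mathbb R\to[0,1]$ a *response* if $\chi(b)+\chi(-b)\le1$ for all $b$. For a measure $\nu$, write $\nu[j]=\int b^j\,d\nu$.

**Lemma 1.** *Let $0<K'<K$. There are finitely supported positive measures $\nu_+,\nu_-$ on $\mathbb R\setminus\{0\}$, each with at least $p+1$ atoms, with the following properties.*

*(a) $\nu_+[j]=\nu_-[j]$ for $j\in\mathcal J$, and $\nu_\pm[p]=1$. If $p-1\in\mathcal J$, then also $\nu_\pm[p-1]=0$.*

*(b) Every response satisfies $\int\{\chi(b)-a-sb\}\,d(\nu_+-\nu_-)\ge K'$.*

*Proof.* Choose $K''\in(K',K)$ and consider (3) with constant $K''$. The constraints at $p$ distinct nonzero points confine the coefficients to a compact set. Hence the constraints are already infeasible on some finite symmetric set $S\subset\mathbb R\setminus\{0\}$, which we may enlarge to have at least $p+1$ points.

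In $\mathbb R^S$, consider the compact convex set

$$\mathcal C=\{\chi+e:\ \chi\text{ a response},\ 0\le e(b)\le K''b^p\}.$$

Its elements satisfy (3) on $S$ with constant $K''$. So $\mathcal C$ is disjoint from the affine space of polynomials (2). Strict separation gives a nonzero signed measure $\nu$ on $S$ with $\nu[j]=0$ for $j\in\mathcal J$ and

$$\int(\chi+e)\,d\nu>\int(a+sb)\,d\nu\qquad\text{for all }\chi+e\in\mathcal C.$$

Its positive and negative parts $\nu_\pm$ have the same positive $p$th moment, which we normalize to one. Taking $e=K''b^p$ on the support of $\nu_-$, and $e=0$ elsewhere, gives (b) with $K''$.

Now add the same measure to $\nu_+$ and $\nu_-$, in two steps. First add a small mass at every point of $S$, and let $A$ be the resulting value of $\nu_+[p-1]$. Then add mass $|A|/|b_0|^{p-1}$ at a small point $b_0$ whose sign is opposite to that of $A$. This makes $\nu_+[p-1]=0$ and adds only $|Ab_0|$ to the $p$th moments.

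The difference $\nu_+-\nu_-$ is unchanged, and the common $p$th moment can be kept below $K''/K'$. Dividing both measures by that moment proves the lemma. ∎

### Proof of Theorem 1

Fix $\theta\in(0,1)$ and $K'\in(0,K)$, and take $\nu_\pm$ from Lemma 1. Pass to a subsequence realizing the lower limit. We may assume $\mathcal E_N(\psi)=O(L)$ along it, since otherwise there is nothing to prove.

Replace each $X_i$ by $-X_i$, changing the signs of its odd nominal moments. The effect is then $\mu_x+\mu_y$, and the same construction applies to both groups. We drop the group index from $m_j$, $h$, $c$ and the laws constructed below.

**Step 1: a base law.** The sequence $(m_0,\dots,m_{p-1},m_p-\theta h)$ has a positive definite Hankel matrix, because its last Schur complement is $(1-\theta)h$. Extend it to order $2p+2$, choosing each new even moment large enough to preserve positive definiteness. Gauss quadrature [18, Chapter 1] gives a law $G$ with exactly $p+1$ atoms that matches the sequence up to order $2p+1$.

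Call these atoms the nodes. For a vector $w=(w_0,\dots,w_p)$, let $\mathcal M[w]$ be the unique signed measure on the nodes with moments $w$. The map $\mathcal M$ is linear and does not depend on $N$.

We will use the following fact.

(∗) Suppose two laws have node weights that are bounded away from zero and differ by $O(N^{-1})$, and both put mass $O(N^{-2})$ elsewhere. Their squared Hellinger distance is then $O(N^{-2})$. Hence samples of size at most $N$ from them are within $o(1)$ in total variation.

**Step 2: two null pairs.** Let $\nu$ be either $\nu_+$ or $\nu_-$, and put $\omega_j=\theta hc^{j-p}\nu[j]$. For $|t|\le1$, define

$$G^0=\mathcal M\big[(m_j-\omega_j\mathbf 1\{j\in\mathcal J\})_j\big],\qquad G^t=G^0+t\frac{L_g}{L}\sigma_D\,\mathcal M\big[(jm_{j-1})_j\big],$$

where $jm_{j-1}=0$ for $j=0$. By Lemma 1(a), these measures are the same for both choices of $\nu$.

The moments of $G^0$ and $G$ agree at orders $p-1$ and $p$, again by Lemma 1(a). At lower orders they differ by $O(N^{-1})$. Thus the weights of $G^0$ are within $O(N^{-1})$ of those of $G$, and $G^t$ is a probability law for large $N$. The means of $G^t$ in the two groups sum to $t\sigma_D$.

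Let $t_0=-\theta L\nu[1]$, so that $G^{t_0}$ has mean $-\omega_1$. Define

$$F=(1-\omega_0)G^{t_0}+\theta hc^{-p}\sum_b\nu'(\{b\})\,\delta_{cb}.\tag{4}$$

We choose $\nu'$ on the support of $\nu$ so that $F$ has mass one, mean zero, and $j$th moment $m_j+\omega_j\mathbf 1\{j\notin\mathcal J\}$ for $2\le j\le p$. Since $\omega_0=O(c^{-p})$ and $t_0\sigma_D=O(c^{1-p})$, these requirements prescribe values

$$\nu'[0]=\nu[0],\qquad \nu'[1]=(1-\omega_0)\nu[1],\qquad \nu'[j]=\nu[j]+O(c^{1-j})\quad(2\le j\le p).$$

There are at least $p+1$ atoms, so this Vandermonde system has a solution $\nu'=\nu+O(N^{-1/2})$. It is positive for large $N$.

For every rough order $j$ we have $\omega_j=O(N^{(j-p)/2})=o(N^{-\beta_j})$. Hence the pair of laws (4) belongs to $\mathcal P_N(0)$ for large $N$.

**Step 3: the slope of the power function.** Let $\Pi(t)$ be the expectation of $\psi_R$ when the groups follow their laws $G^t$. The sample likelihood ratio of $t+\zeta$ against $t$ is $\prod_i(1+\zeta U_i)$, where the $U_i$ are independent, centered and $O(N^{-1/2})$. Therefore

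$$\Pi'(t)=E\Big[\psi_R\sum_iU_i\Big],\qquad \Pi''(t)=E\Big[\psi_R\sum_{i\ne j}U_iU_j\Big].$$

By Cauchy–Schwarz, both are bounded uniformly in $N$ and $|t|\le1$.

Fix $t$ and put $\mu=t(L_g/L)\sigma_D$. Let $w$ and $w^\mu$ be the moment vectors of $F$ and of its translate by $\mu$. The measure $F+\mathcal M[w^\mu-w]$ has mean $\mu$ and the same central moments as $F$ up to order $p$. Since $w_j-m_j=O(N^{-1/2})$, we have

$$w_j^\mu-w_j=\mu jm_{j-1}+O(N^{-1}).$$

The node weights of this measure are thus within $O(N^{-1})$ of those of $G^t$, and its remaining mass is $\omega_0=O(N^{-2})$. By (∗), the sample under $G^t$ is within $o(1)$ in total variation of a sample from $\mathcal P_N(t)$.

It follows that $\Pi(0)\to a$. By (1), also $\liminf\Pi(t)\ge\Phi(t-z)$ for $0<t\le1$. Applying Taylor's formula and then letting $t\downarrow0$ gives

$$\liminf\Pi'(0)\ge s.\tag{5}$$

**Step 4: conditioning on the large values.** Draw both samples from the base laws $G$, and replace one uniformly chosen observation of group $g$ by $c_gb$. Let $\chi_{R,g}(b)$ and $\chi_{L,g}(b)$ be the resulting expectations of $\psi_R$ and $\psi_L$. Put

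$$\chi_R=\sum_g\frac{L_g}{L}\chi_{R,g},\qquad \chi_L=\sum_g\frac{L_g}{L}\chi_{L,g}.$$

These functions are nonnegative, and $\chi_R+\chi_L\le1$.

Under (4), call a draw from the second component large. There are three cases.

- No draw is large with probability $1-\theta L\nu[0]+O(L^2)$. The conditional expectation of $\psi_R$ is then $\Pi(t_0)$.
- Exactly one draw is large, and it lies in group $g$ at $c_gb$, with probability $\theta L_g\nu(\{b\})+o(L)$. By (∗), the conditional expectation is then $\chi_{R,g}(b)+o(1)$.
- Two or more draws are large with probability $O(L^2)$.

Expanding $\Pi(t_0)$ about zero gives

$$E\psi_R=\Pi(0)+\theta L\int\{\chi_R(b)-a-\Pi'(0)b\}\,d\nu+o(L).$$

Subtract the versions for $\nu_+$ and $\nu_-$, which share the same function $\Pi$. Taking $\chi\equiv a$ in Lemma 1(b) shows that $\nu_+[1]<\nu_-[1]$. So (5) yields

$$2\mathcal E_N(\psi)\ge\theta L\int\{\chi_R(b)-a-sb\}\,d(\nu_+-\nu_-)+o(L).\tag{6}$$

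**Step 5: the other tail.** The reflections of $\nu_\pm$ through zero also satisfy Lemma 1(a). Repeat Steps 2–4 with these measures and with $\psi_L$, keeping the base laws $G$. The slope of the power function now has upper limit at most $-s$. We obtain (6) with $\chi_L(-b)$ in place of $\chi_R(b)$.

The function $\chi(b)=\{\chi_R(b)+\chi_L(-b)\}/2$ is a response, because $\chi_R+\chi_L\le1$. Averaging the two inequalities and using Lemma 1(b) gives

$$2\mathcal E_N(\psi)\ge\theta K'L+o(L).$$

Let $\theta\uparrow1$ and $K'\uparrow K$. ∎

### Proof of Theorem 2

**Part (1).** For $w>0$, differentiation gives

$$C(w):=\sup_{b>0}\frac{sb-w}{b^p}=\frac{(p-1)^{p-1}}{p^p}s^pw^{1-p}.$$

For $R=a+sb+\rho_pb^p$, the first two constraints in (3) are equivalent to $\rho_p\ge C(a)$ and $K-\rho_p\ge C(1-a)$. The third then holds automatically. Hence $K=C(a)+C(1-a)$.

**Part (2).** Let

$$B(x)=\prod_{j=1}^r\big(1-xe^{-i\pi(2j-1)/p}\big).$$

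Its zeros lie in the open upper half-plane. For real $x$,

$$|B(x)|^2=1+x^p,\qquad B(-x)=\overline{B(x)},\qquad B'(0)=i/\sin(\pi/p).$$

For the upper bound, put

$$R_0(x)=\tfrac12\big\{\sqrt\alpha\operatorname{Re}B(x)+\operatorname{Im}B(x)\big\}^2.$$

Then $R_0(0)=a$ and $R_0'(0)=\sqrt\alpha/\sin(\pi/p)$. Since $\operatorname{Re}B$ is even and $\operatorname{Im}B$ is odd,

$$R_0(x)+R_0(-x)=\alpha(\operatorname{Re}B)^2+(\operatorname{Im}B)^2\le1+x^p.\tag{7}$$

Thus $R(b)=R_0(\kappa^{1/p}b)$ has the form (2) and satisfies (3) with constant $\kappa$.

For the lower bound, write an extremal $R$ in the variable $x=(2K)^{1/p}b$. Being nonnegative, it equals $|P(x)|^2$ for a complex polynomial $P$ of degree at most $r$, with $|P(0)|=\sqrt a$. By the third constraint, the polynomial

$$A(x)=\{P(x)-P(-x)\}/\sqrt2$$

satisfies $|A|\le|B|$ on the real line. The maximum principle gives $|A/B|\le1$ on the closed lower half-plane, including infinity.

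For $|\zeta|>1$, the polynomial $A-\zeta B$ therefore has degree $r$ and all its zeros in the open upper half-plane. By the Gauss–Lucas theorem, $A'(0)\ne\zeta B'(0)$. Hence $|A'(0)|\le|B'(0)|$, and

$$s(2K)^{-1/p}\le2\sqrt a\,|P'(0)|=\sqrt\alpha\,|A'(0)|\le\frac{\sqrt\alpha}{\sin(\pi/p)}.$$

This says that $K\ge\kappa/2$.

**Part (3), $\mathcal J=\{2,3,4\}$.** Here $\kappa/2=s^4/(8\alpha^2)$ and $B(x)=1-x^2+i\sqrt2x$. By part (2) and (7), it suffices to check that $2R_0(x)\le2+x^4$. With $y=x^2$ and $\alpha\le0.1$,

$$\big\{\sqrt\alpha(1-x^2)+\sqrt2x\big\}^2\le5\alpha(1-y)^2+\tfrac52y\le\tfrac12(1+3y+y^2)\le2+y^2.$$

The last step is the inequality $y^2-3y+3\ge0$.

**Part (3), $\mathcal J=\{2,4\}$.** Put $\rho_*=s^2/(2\alpha)$, $b_0=2a/s$ and $b_1^2=(1-\alpha)/\rho_*$. Then $b_1^2\ge a/\rho_*=b_0^2$.

Any feasible $R$ has $\rho_4\ge0$ and $R(-b_0)\ge0$. Therefore

$$\rho_2+\rho_4b_1^2\ge\rho_2+\rho_4b_0^2\ge\rho_*.$$

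The third constraint at $b_1$ now gives $\alpha+2\rho_*b_1^2\le1+2Kb_1^4$. This is $K\ge K_*$, where $K_*=\rho_*^2/\{2(1-\alpha)\}$ is the claimed value.

Conversely, take $R=(\sqrt a+\sqrt{\rho_*}\,b)^2$. With constant $K_*$, the third constraint follows from the arithmetic–geometric mean inequality. The second holds because, for $\alpha\le0.1$,

$$R(b)\le3\alpha+\tfrac65\rho_*b^2\le3\alpha+0.72(1-\alpha)+K_*b^4\le1+K_*b^4.$$

**Part (3), $\mathcal J=\{3,4\}$.** Rescaling $b$ reduces the problem to $s=1$ and divides $K$ by $s^4$. Define the convex functions

$$\Gamma_w(\zeta)=\max_y(\zeta y-y^3-wy^4).$$

After division by $b^4$, the first two constraints become $\rho_4\ge\Gamma_a(-\rho_3)$ and $K-\rho_4\ge\Gamma_{1-a}(-\rho_3)$. The third is then automatic. So $K=\min_\zeta(\Gamma_a+\Gamma_{1-a})(\zeta)$.

At $\zeta_0=1/(8a^2)$,

$$\zeta_0y-y^3-ay^4=\frac1{64a^3}-a\Big(y^2+\frac y{2a}-\frac1{8a^2}\Big)^2.$$

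Thus $\Gamma_a(\zeta_0)=1/(64a^3)$, with maximizers $y_\pm=(-1\pm\sqrt3)/(4a)$. Every point of $[y_-,y_+]$ is a subgradient of $\Gamma_a$ at $\zeta_0$.

The objective for $\Gamma_{1-a}(\zeta_0)$ is the displayed one minus $(1-2a)y^4$. Comparison with $y_+$ shows that any maximizer $y_*$ has $|y_*|\le y_+$, so $-y_*\in[y_-,y_+]$. Zero is therefore a subgradient of the sum at $\zeta_0$, and $\zeta_0$ is a minimizer. ∎

### Proof of Theorem 3

Fix $\theta\in(0,1)$. By Theorem 1, $\mathcal E_N(\psi)\ge\frac12\theta K\Lambda N^{1-p/2}$ for all large $N$. For small $\epsilon$, reliability thus fails at the largest multiple of $u+v$ below $\{\theta K\Lambda/(2\epsilon)\}^{2/(p-2)}$.

By Theorem 4, for small $\epsilon$ the test $\psi^*$ is reliable at every $N\ge\{K\Lambda/(2\theta\epsilon)\}^{2/(p-2)}$. Let $\theta\uparrow1$. The explicit formula follows from Theorem 2(3). ∎

### Proof of Theorem 4

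Write $\delta=\eta^5$, $I=\mathbf 1\{|\xi_1|>\delta\}$ and $q=EI$. All estimates are uniform over $\mathcal P_N(t)$ for fixed $t$, and $c_0$ denotes a positive constant. We have

$$E\xi_1=t/n,\qquad n\operatorname{Var}\xi_1=1+O(n^{-c_0}),\qquad nE\xi_1^p=O(L).$$

Consequently,

$$nE[|\xi_1|^jI]=O(L\delta^{j-p})\quad(0\le j\le p),\qquad \Pr(M\ge2)\le(nq)^2=o(L).\tag{8}$$

**Step 1: the rule defines a test.** Direct calculation gives

$$EH(Z)=a,\qquad Ef(Z)=EH'(Z)=\lambda s,\qquad \|f^{(j)}\|_\infty=O(\eta^{-j-1})\quad(j\le2).$$

By Gaussian integration by parts, the derivative in $t$ of $EH(tw+\sqrt{1-t^2}Z)$ is $wEH'-tEH''$, evaluated at the same argument. Integrating over $[0,1]$ gives Stein's equation

$$wf(w)-f'(w)=H(w)-a.$$

Let $\mathcal G=\{M=0,\ |V-1|\le\eta^4\}$. On this event, Taylor's formula gives

$$\sum_i\xi_if(W-\xi_i)=Wf(W)-Vf'(W)+O(\delta V\|f''\|_\infty)=H(W)-a+O(\eta^2).$$

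The nominal value of $nE\xi_1^2$ is one, and that of $nE\xi_1^j$ is $O(n^{-1/2})$ for $j\ge3$. Hence on $\mathcal G$,

$$\sum_i\{Q(\pm\xi_i)-e_\pm\}=O(|V-1|+\delta V+n^{-1/2})=O(\eta^4).$$

Thus $\Psi_\pm=H(\pm W)+O(\eta^2)$ on $\mathcal G$, with a deterministic error bound. Since $H\ge\eta a$ and $H(w)+H(-w)\le1-\eta(1-\alpha)$, the pair $(\Psi_-,\Psi_+)$ is valid for large $n$. The rule for $M=1$ is valid because (3) makes $\chi^*$ a response.

**Step 2: agreement with Welch's test.** On $\{M=0\}$, $V$ equals $\sum_i\xi_i^2\mathbf 1\{|\xi_i|\le\delta\}$. By (8), this sum has mean $1+O(n^{-c_0})$. Its terms are at most $\delta^2$, and its variance is $O(\delta^2)$. Bernstein's inequality gives

$$\Pr(M=0,\ |V-1|>\eta^4)\le2e^{-c_0\eta^8/\delta^2}=2e^{-c_0\log^2n}.\tag{9}$$

Together with (8), this shows that $\Pr(\mathcal G)\to1$.

By Lyapunov's theorem, $W\Rightarrow N(t,1)$. Consistency of the sample variances gives $T-W\to0$ in probability. Also $H(w)\to\mathbf 1\{w>z\}$ uniformly outside every neighborhood of $z$. These facts prove the first assertion. From now on, $t=0$.

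**Step 3: the moment carried by large values.** We show that

$$nE[\xi_1^pI]\le(1+o(1))L.\tag{10}$$

Let $\Omega_g$ be the monic polynomial of degree $r$ whose nominal mean square is $h_g$. A centered observation $U$ from group $g$ satisfies $E\Omega_g(U)^2=h_g+o(1)$. Since $x^p/\Omega_g(x)^2\to1$ as $|x|\to\infty$,

$$E[U^p\mathbf 1\{|U|>x_n\}]\le h_g+o(1)\qquad\text{whenever }x_n\to\infty.$$

Write $\xi_1=\sum_{l=1}^{u+v}\zeta_l$, where the independent terms have the form $\pm U/c_g$. If $I=1$, then one of the events $A_l=\{|\zeta_l|>\delta/(u+v)\}$ occurs. Since $\delta c_g\to\infty$, we have $\Pr(A_l)\to0$. Minkowski's inequality and independence give

$$\|\xi_1\mathbf 1_{A_l}\|_p\le\|\zeta_l\mathbf 1_{A_l}\|_p+\|\xi_1-\zeta_l\|_p\Pr(A_l)^{1/p}\le\frac{h_g^{1/p}+o(1)}{c_g}.$$

Raising to the power $p$, summing over $l$ and multiplying by $n$ proves (10).

**Step 4: the tail error.** Let

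$$\tilde s=E\big[f(W-\xi_1)\ \big|\ |\xi_i|\le\delta\text{ for all }i\ge2\big].$$

For independent centered variables $\zeta_i$ of total variance one, the Wasserstein bound in the central limit theorem [14] states that

$$\Big|Ef\Big(\sum_i\zeta_i\Big)-Ef(Z)\Big|\le3\|f'\|_\infty\sum_iE|\zeta_i|^3.$$

The variance of $W-\xi_1$ is $1+O(n^{-c_0})$, and removing the conditioning changes $\tilde s$ by $O(nq\|f\|_\infty)$. Therefore, after decreasing $c_0$ if necessary,

$$\tilde s=\lambda s+O(n^{-c_0}).\tag{11}$$

Because the exponents $\beta_j$ are nonincreasing, $E\xi_1^j$ differs from its nominal value by $O(n^{-j/2}N^{-\beta_j})$. For $j\in\mathcal J$ this is $o(L/n)$, so $EQ(\xi_1)-e_+=o(L/n)$. Also $e_+=O(1/n)$, so $qe_+=o(L/n)$ by (8). Thus

$$E[\xi_1(1-I)]=-E[\xi_1I],\qquad E[\{Q(\xi_1)-e_+\}(1-I)]=-E[Q(\xi_1)I]+o(L/n).$$

Independence of the blocks now gives

$$E[\Psi_+\mathbf 1\{M=0\}]=\Big\{a+\Big(\frac K2-\rho_p\Big)L\Big\}(1-q)^n-n(1-q)^{n-1}E[\{\tilde s\xi_1+Q(\xi_1)\}I]+o(L).$$

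By (8) and (11), replacing $\tilde s$ by $\lambda s$ costs $o(L)$. On $\{M=0\}$ we have $|\Psi_+|=O(n/\eta)$. So by (9), replacing $\Psi_+$ by $\psi_R^*$ on the left also costs $o(L)$.

The event $\{M=1\}$ contributes $n(1-q)^{n-1}E[\chi^*(\xi_1)I]$ to $E\psi_R^*$, and $\{M\ge2\}$ contributes $o(L)$. Using $(1-q)^n=1-nq(1-q)^{n-1}+o(L)$, we obtain

$$E\psi_R^*-a=\Big(\frac K2-\rho_p\Big)L+n(1-q)^{n-1}E[\Delta(\xi_1)I]+o(L),\tag{12}$$

where

$$\Delta(b)=\chi^*(b)-a-\lambda sb-Q(b)=\chi^*(b)-R(\lambda b)+\rho_p(\lambda b)^p.$$

Letting $b\to\infty$ in (3) shows that $0\le\rho_p\le K$. Since $R\ge0$ and $\lambda\le1$, the definition of $\chi^*$ gives

$$(\rho_p-K)b^p\le\Delta(b)\le\rho_pb^p.$$

By (10), the second term on the right of (12) lies between $(\rho_p-K)L+o(L)$ and $\rho_pL+o(L)$. Hence

$$|E\psi_R^*-a|\le KL/2+o(L).$$

The same argument with $-\xi_i$ in place of $\xi_i$ applies to $\psi_L^*$. Theorem 1 supplies the matching lower bound. ∎
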